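# Bayesian Network Classifiers with Hidden Variables: OBDD Approximation and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Compiling a classifier into an Ordered Binary Decision Diagram (OBDD) allows efficient reasoning about its decisions. Chubarian and Turán showed that Tree Augmented Naive Bayes Classifiers (TAN), and more generally Bayesian network classifiers of bounded tree-width, have efficiently computable OBDD approximations of polynomial size. They require every variable other than the class to be observed. We remove this requirement and determine the cost of doing so. Polynomial size and deterministic polynomial time remain possible if the network has a layout whose separators contain a logarithmic number of observed variables and a bounded number of hidden ones. For networks of tree-width $k$ with arbitrary hidden variables and $n$ inputs, the worst-case size of an approximation with constant error is $n^{2^{\Theta(k)}\log n}$. For path-width $k$ it is $n^{2^{\Theta(k)}}$. The lower bounds hold for every variable ordering, even for error $1/2-o(1)$.

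## 1 Introduction

A learned model is often one part of a larger system, which has to verify the model, combine it with other parts or explain its output. One way to make a model interpretable for such purposes is to translate its decision function into a data structure that supports logical operations and queries. OBDDs are a standard choice.

Chan and Darwiche [5] initiated this approach for Bayesian network classifiers. Exact translations can be very large even for Naive Bayes, which led Chubarian and Turán [7] to consider approximation. Their main theorem states that a TAN with $n$ Boolean variables and $d$-bit probabilities can be approximated with error $\varepsilon$ by an OBDD in size and time $poly(n,d,1/\varepsilon)$. The error is the probability of disagreeing with the classifier on an input generated by the network. They later extended the theorem to tree-width $k$, with the bound $poly(n^k,d,1/\varepsilon)$ [8, 6].

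In these results all variables except the class are inputs. Many common classifiers also have *hidden* variables, which are summed out. Examples are mixture models, hidden Markov models, latent trees, and diagnostic networks in which only the symptoms are observed. The log-odds of such a classifier is no longer a sum of local terms. Its subfunctions are not ordered by a partial sum, and this ordering is what the constructions in [7, 8] rely on.

We give approximation algorithms that allow hidden variables. A *$(w,h)$-layout* is an ordering of the network in which every separator has at most $w$ input variables and at most $h$ hidden variables (see Section 3). The total number of hidden variables is unrestricted. We write $|N|$ for the length of the description of a network $N$, and assume $n\ge2$ and $0<\varepsilon<1$.

**Theorem 1.1.** *Let $N$ be a Bayesian network classifier with $n$ input variables, given with a $(w,h)$-layout, and let $r=2^{h+1}$. There is an OBDD of size at most*
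$$n\,2^w\,(c\,rn/\varepsilon)^{r-1}$$
*approximating the classifier with error at most $\varepsilon$ under its input distribution, where $c$ is an absolute constant. It can be constructed deterministically in time $poly(|N|,2^w)\,(rn/\varepsilon)^{O(r)}$.*

This is a fully polynomial approximation scheme whenever $w=O(\log n)$ and $h=O(1)$. It covers bounded path-width with any number of hidden variables, and bounded tree-width with a bounded number of them.

The main theorem of [7] is a special case with $h=0$. A forest has an efficiently computable layout with $w\le\log_3n+O(1)$ [11], so for every TAN the size is
$$O(n^{2+\log_32}/\varepsilon)=O(n^{2.64}/\varepsilon),$$
with no dependence on $d$.

The next theorem makes no assumption about the position of the hidden variables.

**Theorem 1.2.** *Every Bayesian network classifier $N$ of tree-width $k\ge1$, with $n$ input variables and any number of hidden variables, is approximated with error at most $\varepsilon$ by an OBDD of size $(n^k/\varepsilon)^{O(2^k\log n)}$. The OBDD can be constructed deterministically in time $poly(|N|)\,(n^k/\varepsilon)^{O(2^k\log n)}$.*

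Compared with the fully observed case, the exponent has a factor $\log n$ and grows exponentially in $k$. Both changes are necessary, even for an OBDD that only has to do slightly better than guessing.

**Theorem 1.3.** *There are constants $c>0$ and $k_0$ such that the following hold whenever $n$ is sufficiently large in terms of $k$.*

*a) For $k\ge11$, some classifier with $n$ inputs and tree-width at most $k$ requires OBDD size $n^{c2^{k/6}\log n}$ for error at most $1/2-n^{-1/11}$.*

*b) For $k\ge k_0$, some classifier with $n$ inputs and path-width at most $k$ requires OBDD size $n^{2^{ck}}$ for the same error.*

*These networks have $O(kn)$ hidden variables, $O_k(n)$-bit conditional probabilities in $[1/4,3/4]$, and the uniform input distribution.*

Thus for fixed $k\ge11$ and fixed $\varepsilon<1/2$, the optimal worst-case size for tree-width $k$ is $n^{\Theta(\log n)}$. We do not determine it for smaller $k$. As in [7], error means disagreement with the classifier. The posteriors in Theorem 1.3 are close to $1/2$, so the theorem gives no lower bound for merely matching the classifier's predictive accuracy.

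Sections 2 and 3 contain related work and definitions. Section 4 represents networks by matrix products, and Section 5 computes small samples that measure distances between subfunctions. Theorems 1.1 and 1.2 are proved in Section 6. Section 7 constructs a hard function, and Section 8 realizes it as a classifier, proving Theorem 1.3.

## 2 Related work

The closest results are those of Chubarian and Turán [7, 8], also presented by Chubarian, Joyce and Turán [6]. The version in [6] gives multiplicative error for fully observed networks. We show at the end of Section 8 that this guarantee does not extend to hidden variables unless P = NP. Exact compilation with hidden variables is studied by Shih, Choi and Darwiche [27, 28] and by Zhang and Darwiche [30], with exponential worst-case bounds.

The construction in [7] builds on the monotone branching programs of Meka and Zuckerman [22] and of Gopalan, Klivans and Meka [15]. We use two ideas from [15]: greedy merging of close subfunctions, and keeping one suffix distribution for each state of a source. We replace monotonicity by geometric counting, in the spirit of the connection between VC dimension and one-way communication found by Kremer, Nisan and Ron [20].

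Our samples are obtained by repeated merging and reduction, as in Matoušek [21], using Raghavan's method of pessimistic estimators [23]. Feng, Liu and Liu [12] and Fu [13] use recursive compression to approximate total variation distance, in the latter case also for models with hidden variables. Their compressions preserve sums of absolute values of linear forms. Here the signs must be controlled, however close the two classes are to a tie. The variable ordering in Proposition 4.2 is familiar from quasi-polynomial simulations between types of decision diagrams [2, 3].

Razgon [24] proves lower bounds for the exact compilation of CNFs of bounded tree-width, and de Colnet and Mengel [9] prove lower bounds for approximate compilation. Our lower bound uses the median argument for the path-width of ternary trees, with a parity pattern like that of cographs of large linear clique-width [16]. Its amplification step combines a sequential argument, in the spirit of the streaming XOR lemma of Assadi and N [1], with multiplicativity of the spectral norm, as in Shaltiel [26]. Lemma 8.1 is a tree analogue of Turakainen's conversion of signed automata into probabilistic ones [29].

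## 3 Preliminaries

### Bayesian network classifiers

A *Bayesian network classifier* $N$ is a directed acyclic graph on Boolean variables, with a table of rational conditional probabilities for each variable given its parents. Zero probabilities are allowed. The variables are the class $C$, the inputs $X_1,\dots,X_n$ and the hidden variables. A variable together with its parents is a *family*. The class need not be a root.

Let $P_N(x,c)$ be the product of the tables, summed over the hidden variables. The *input distribution* and the *classifier* are
$$P_{N,X}(x)=P_N(x,0)+P_N(x,1),\qquad f_N(x)=sgn\big(P_N(x,1)-P_N(x,0)\big),$$
where $sgn(t)$ is 1 for $t\ge0$ and 0 otherwise. The *error* of a function $g$ is $P_{N,X}(g\ne f_N)$.

### Widths and layouts

Let $G_N$ be the graph on the variables other than $C$ in which two variables are adjacent if they share a family. The tree-width and path-width of $N$ are those of $G_N$.

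A *layout* is an ordering $v_1,v_2,\dots$ of the vertices of $G_N$. Its *separators* are the sets
$$S_t=\{v_i: i\le t\text{ and }v_i\text{ is adjacent to some }v_j\text{ with }j>t\}.$$
Path-width equals the minimum over all layouts of $\max_t|S_t|$ [18]. A graph of tree-width $k$ with $m$ vertices has path-width $O(k\log m)$ [19].

### OBDD

An OBDD has an ordering of the inputs and levels $0,\dots,n$. Level 0 consists of the start node. Every node on level $\ell-1$ tests the $\ell$-th variable and has a 0-edge and a 1-edge to level $\ell$. Nodes on level $n$ are labeled with outputs. The *size* is the number of nodes, and the *width* is the largest size of a level.

If edges may skip levels, a diagram of size $S$ can be converted into this form with width at most $S$. Our lower bounds are on width, so they apply to such diagrams too.

### Two geometric bounds

**Proposition 3.1** (Haussler [17]). *Consider a class of Boolean functions of VC dimension at most $D$ on a finite probability space. A set of functions from the class that pairwise disagree with probability greater than $\delta$ has at most $e(D+1)(2e/\delta)^D$ members.*

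**Proposition 3.2** (Renegar [25]). *Consider $t$ rational polynomials of degree at most $p$ in $D$ variables, with total description length $\Lambda$. They take $(2pt)^{O(D)}$ sign vectors in $\{-,0,+\}^t$ over $\mathbb R^D$. These vectors can be listed deterministically in time $poly(\Lambda)(2pt)^{O(D)}$.*

## 4 Matrix product representation of Bayesian network classifiers

Let $Q,p\ge1$, $r\ge2$ and $R=r^p$. The coordinates of $\mathbb R^Q\otimes(\mathbb R^r)^{\otimes p}$ form $Q$ *blocks* of size $R$. For $q\in[Q]$ let
$$\Sigma_q=\{e_q\otimes z_1\otimes\dots\otimes z_p: z_1,\dots,z_p\in\mathbb R^r\}.$$
The vectors in $\Sigma_q$ vanish outside block $q$, and they include the unit vectors of that block. They are described by only $rp$ parameters.

A *$(Q,r,p)$-representation* of $N$, for some ordering $x_1,\dots,x_n$ of the inputs, consists of a row vector $\alpha_0\in\Sigma_{q_0}$, square matrices $A_\ell(0),A_\ell(1)$ for $\ell\in[n]$, and column vectors $\tau_0,\tau_1$. All entries are nonnegative rationals. We require that
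$$P_N(x,c)=\alpha_0A_1(x_1)\cdots A_n(x_n)\tau_c\tag{1}$$
and that, for given maps $next_\ell:[Q]\times\{0,1\}\to[Q]$,
$$\Sigma_qA_\ell(b)\subseteq\Sigma_{next_\ell(q,b)}.\tag{2}$$

**Proposition 4.1.** *From a $(w,h)$-layout one can compute a $(2^w,2^{h+1},1)$-representation in time $poly(|N|,2^{w+h})$.*

*Proof.* Charge each table to the time $t$ of the last member $v_t$ of its family other than $C$. A table involving only $C$ is charged to time 0. A table charged to $t\ge1$ involves only $S_{t-1}\cup\{v_t,C\}$. Also $S_t\subseteq S_{t-1}\cup\{v_t\}$.

Fix $x$. For an assignment $s$ to $S_t\cup\{C\}$, consider the assignments to $C,v_1,\dots,v_t$ that extend $s$ and agree with $x$. Let $\phi_t(s)$ be the sum, over these assignments, of the product of the tables charged up to time $t$. The last of these vectors is $(P_N(x,0),P_N(x,1))$.

We have $\phi_t=\phi_{t-1}E_t$ for the following nonnegative matrix. Its $(s,s')$ entry is the product of the tables charged to $t$, summed over the values $b$ of $v_t$ for which $(s,b)$ restricts to $s'$. If $v_t$ is an input, only its value in $x$ is allowed.

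Group the assignments $s$ into blocks according to their values on the inputs in $S_t$. There are at most $2^w$ blocks, each of size at most $2^{h+1}$, and we pad with zeros to these dimensions. For a nonzero entry $(s,s')$, the block of $s'$ is determined by the block of $s$ and, if $v_t$ is an input, by its value. Multiply the matrices of hidden variables into those of the next input, or into $\tau_0,\tau_1$ if no input follows. This gives (1) and (2). □

**Proposition 4.2.** *From a tree-decomposition of $G_N$ of width $k$ one can compute a $(1,2^{k+2},\lfloor\log_2n\rfloor)$-representation in time $poly(|N|,n^{k+2})$.*

*Proof.* Add $C$ to every bag. By adding and copying bags, make the decomposition a rooted tree with at most two children per node, in which each $X_i$ has its own *input leaf* with bag $\{X_i,C\}$. Assign each table to a node whose bag contains its family. Assign the factor $[X_i=x_i]$ to the input leaf of $X_i$.

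The sum-product algorithm computes at each node $u$ a message $z_u$, indexed by the assignments $s$ to its bag:
$$z_u(s)=\psi_u(s)\prod_{u'\text{ child of }u}\ \sum_{s'\text{ consistent with }s}z_{u'}(s').$$
Here $\psi_u$ is the product of the factors assigned to $u$. Messages are padded to dimension $r=2^{k+2}$. The value $P_N(x,c)$ is a sum of entries of the root message.

Subtrees without input leaves have constant messages. A node with only one child depending on the input applies a linear map, which can be absorbed into the next operation. What remains is a full binary tree with $n$ leaves. Each leaf has a nonnegative vector depending on one input. Each internal node applies a fixed bilinear map with nonnegative coefficients.

At every node put a child with the larger number of leaves on the left. Read the leaves from left to right, and evaluate each node as soon as possible, keeping the messages not yet used on a stack. After $\ell<n$ leaves, the stack has one message for each right turn on the path from the root to leaf $\ell+1$. A right turn at least halves the number of leaves below, so there are at most $p=\lfloor\log_2n\rfloor$ messages. After $n$ leaves there is one.

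For a fixed value of $x_\ell$, step $\ell$ replaces some top entries of the stack, possibly none, by one vector. This vector is a multilinear function of those entries with nonnegative coefficients. The step therefore induces a nonnegative linear map on the tensor product of the stack entries, and this map takes product tensors to product tensors.

To have exactly $p$ factors at all times, pad with factors $e_1$ after each step. Remove the padding before the next step by taking the first coordinate of these factors. Both operations are nonnegative and linear, and both preserve product tensors. □

## 5 Approximation of the suffix distributions

Fix a $(Q,r,p)$-representation with description length $\Lambda$. For a prefix $a\in\{0,1\}^\ell$ put $\alpha(a)=\alpha_0A_1(a_1)\cdots A_\ell(a_\ell)$. Let $q(a)$ be the block obtained from $q_0$ by following the maps $next$ along $a$. Then $\alpha(a)\in\Sigma_{q(a)}$.

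For a suffix $y\in\{0,1\}^{n-\ell}$ put $A(y)=A_{\ell+1}(y_1)\cdots A_n(y_{n-\ell})$ and
$$\beta(y)=A(y)(\tau_1-\tau_0),\qquad\gamma(y)=A(y)(\tau_0+\tau_1).$$
A row vector $\alpha$ defines a function $f^\ell_\alpha(y)=sgn(\alpha\beta(y))$, and $f_N(a,y)=f^\ell_{\alpha(a)}(y)$. For a distribution $\mu$ on these suffixes let
$$dist_\mu(\alpha,\alpha')=\mu\{y:f^\ell_\alpha(y)\ne f^\ell_{\alpha'}(y)\}.$$

Let $Z^\ell=\sum_y\gamma(y)$. These vectors are computed by $Z^{\ell-1}=(A_\ell(0)+A_\ell(1))Z^\ell$. Call a coordinate $i$ *live* on level $\ell$ if $Z_i^\ell>0$, and in that case define $\mu^\ell_i(y)=\gamma_i(y)/Z^\ell_i$. For the other coordinates $\gamma_i$ is identically zero. Thus
$$P_{N,X}(a,y)=\sum_{i\text{ live}}\alpha(a)_i\,Z^\ell_i\,\mu^\ell_i(y).\tag{3}$$
So, given a prefix $a$ of positive probability, the suffix is drawn from a mixture of the $\mu^\ell_i$ with $i$ live in block $q(a)$. We replace these distributions by small samples.

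**Lemma 5.1.** *Suppose we are given a rational distribution $\nu$ on a finite set, a family of $K\ge2$ subsets closed under complementation, a rational $0<\eta<1$ and an integer $m\ge\eta^{-2}\ln K$. In time polynomial in $m$ and the input length, one can find a multiset of $m$ points whose uniform distribution differs from $\nu$ by at most $3\eta$ on each subset in the family.*

*Proof.* Choose the points one at a time. After $j$ choices, let $n_S$ be the number of chosen points in $S$, and let
$$\Phi=\sum_S\frac{(1+\eta)^{n_S}}{(1+\eta\nu(S))^j}.$$
Initially $\Phi=K$. Drawing the next point from $\nu$ leaves $\Phi$ unchanged in expectation, so we can choose a point that does not increase it. After $m$ choices,
$$n_S\ln(1+\eta)\le\ln K+m\eta\nu(S)\le m\eta(\eta+\nu(S)).$$
Since $\ln(1+\eta)\ge\eta/(1+\eta)$, we get $n_S/m\le\nu(S)+3\eta$. The complement of $S$ gives the other inequality. □

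**Lemma 5.2.** *Let $1/\delta$ be a positive integer. In time $poly(\Lambda)(Rn/\delta)^{O(rp)}$ one can compute, for every level $\ell$ and live coordinate $i$, a distribution $\nu^\ell_i$ with the following properties. It is uniform on a multiset of $m=O((rpn/\delta)^3)$ suffixes. If $i$ is in block $q$, then*
$$|dist_{\nu^\ell_i}(\alpha,\alpha')-dist_{\mu^\ell_i}(\alpha,\alpha')|\le\delta\qquad\text{for all }\alpha,\alpha'\in\Sigma_q.$$

*Proof.* Put $\eta=\delta/(3n)$, $D=rp$ and $m=\lceil(c_0D/\eta)^3\rceil$, where $c_0$ is a large constant. By downward induction we obtain error at most $3\eta(n-\ell)$ on level $\ell$. On level $n$ there is only the empty suffix.

Let $i$ be a live coordinate of block $q$ on level $\ell-1$. The numbers
$$\lambda_{b,j}=A_\ell(b)_{ij}Z^\ell_j/Z^{\ell-1}_i$$
are nonnegative and sum to 1. If $\lambda_{b,j}>0$ then $j$ is live, and by (2) it lies in block $next_\ell(q,b)$. Summing only over such pairs, we have $\mu^{\ell-1}_i(b,y)=\sum_j\lambda_{b,j}\mu^\ell_j(y)$. Hence
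$$dist_{\mu_i^{\ell-1}}(\alpha,\alpha')=\sum_{b,j}\lambda_{b,j}\,dist_{\mu_j^\ell}(\alpha A_\ell(b),\alpha'A_\ell(b)).$$

Define $\nu(b,y)=\sum_j\lambda_{b,j}\nu^\ell_j(y)$. It satisfies the same identity with $\nu^\ell_j$ in place of $\mu^\ell_j$. By (2), the induction hypothesis applies to every term. So $\nu$ has error at most $3\eta(n-\ell)$.

The support of $\nu$ has at most $2Rm$ points. For each point $y$, the value $\alpha\beta(y)$ is a polynomial of degree at most $p$ in the $D$ parameters of $\alpha\in\Sigma_q$. By Proposition 3.2 we can list the restrictions of all functions $f^{\ell-1}_\alpha$, $\alpha\in\Sigma_q$, to the support. Their pairwise disagreement sets, together with the complements, form a family of size $K\le(4pRm)^{O(D)}$.

We have $\ln K=O(D(D+\ln m))$, so $m\ge\eta^{-2}\ln K$ if $c_0$ is large enough. Lemma 5.1 reduces $\nu$ to a distribution $\nu^{\ell-1}_i$ and adds at most $3\eta$ to the error.

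Each reduction returns a uniform distribution on a list of strings, so bit lengths do not accumulate between levels. The time bound follows, using $rp\le R$. □

## 6 Proof of Theorems 1.1 and 1.2

Let $\delta=1/\lceil2n/\varepsilon\rceil$, and compute the samples of Lemma 5.2.

### Description of $B$

The nodes of $B$ are pairs $(q,\alpha)$ with $\alpha\in\Sigma_q$. The start node is $(q_0,\alpha_0)$. Level $\ell$ is built by applying the following procedure to every node on level $\ell-1$ and each $b\in\{0,1\}$.

> **Procedure** $CHILD((q,\alpha),b)$
>
> Put $q'=next_\ell(q,b)$ and $\alpha'=\alpha A_\ell(b)$.
>
> **if** level $\ell$ already has a node $(q',\alpha'')$ with $dist_{\nu^\ell_i}(\alpha',\alpha'')\le\delta$ for every live $i$ in block $q'$, **then** direct the $b$-edge to such a node,
>
> **else** create the node $(q',\alpha')$ and direct the $b$-edge to it.

A node $(q,\alpha)$ on level $n$ gets the label $sgn(\alpha(\tau_1-\tau_0))$. Every vector stored in a node is $\alpha(a)$ for some prefix $a$, so it is nonnegative and has polynomial bit length.

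**Lemma 6.1.** *The error of $B$ is at most $\varepsilon$.*

*Proof.* For $x=(a,y)$ with $|a|=\ell$, let $(q,\alpha)$ be the node reached by $a$, and put $g_\ell(x)=f^\ell_\alpha(y)$. Then $g_0=f_N$, and $g_n$ is the function computed by $B$. Merging never changes the block, so $q=q(a)$.

Fix a prefix $a$ of length $\ell\ge1$ and positive probability. As functions of $y$, the functions $g_{\ell-1}$ and $g_\ell$ are either equal, or they are the functions $f^\ell_{\alpha'}$ and $f^\ell_{\alpha''}$ of a merging step. By Lemma 5.2 they disagree with probability at most $2\delta$ under each $\mu^\ell_i$ with $i$ live in block $q(a)$. By (3), the same bound holds under the conditional distribution of $y$ given $a$.

Thus $P_{N,X}(g_{\ell-1}\ne g_\ell)\le2\delta$, and the total error is at most $2n\delta\le\varepsilon$. □

**Lemma 6.2.** *a) The width of $B$ is at most $Q(Rn/\varepsilon)^{O(rp)}$.*

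*b) If $p=1$, the width is at most $Q(c\,rn/\varepsilon)^{r-1}$ for an absolute constant $c$.*

*Proof.* Fix a level and a block. If the block has no live coordinate, it has at most one node. Otherwise let $\bar\nu$ be the average of the $\nu_i^\ell$ over its live coordinates. Any two nodes of the block have distance greater than $\delta/R$ under $\bar\nu$. In particular, they define different functions on the support of $\bar\nu$, which has at most $Rm$ points. Proposition 3.2 gives a).

Now let $p=1$. At most one node of the block has $\alpha=0$. The other vectors can be scaled to have coordinate sum 1 without changing their functions. Vectors in the block with coordinate sum 1 define a class of VC dimension at most $r-1$. We recall the standard argument (cf. Dudley [10]).

For any $r$ suffixes $y_1,\dots,y_r$, the vectors $u=(\alpha\beta(y_j))_{j\le r}$ lie in an affine space of dimension at most $r-1$. So they satisfy an equation $\sum_j\theta_ju_j=\theta_0$ with $(\theta_1,\dots,\theta_r)\ne0$. After a change of sign, we may assume that either $\theta_0>0$, or $\theta_0=0$ and some $\theta_j$ is positive. In both cases it is impossible that $u_j<0$ holds exactly for those $j$ with $\theta_j>0$. Hence the suffixes are not shattered.

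By Proposition 3.1, the block has at most $1+er(2er/\delta)^{r-1}$ nodes. Since $1/\delta\le3n/\varepsilon$, this gives b). □

Given the samples, $B$ is built in time polynomial in $\Lambda$, $m$ and its size. Theorem 1.1 now follows from Proposition 4.1 and Lemmas 5.2, 6.1 and 6.2 b).

For Theorem 1.2, first find a tree-decomposition of width $k$ in time $2^{O(k^3)}poly(|N|)$ [4]. Then use Proposition 4.2 and Lemmas 5.2, 6.1 and 6.2 a), with $R\le n^{k+2}$ and $rp\le2^{k+2}\log_2n$. □

## 7 A function that is hard to approximate by OBDD

Notation in this section and the next is independent of Sections 4–6. Expectations are over uniform inputs. A *cut* of a variable ordering splits it into an initial and a final part.

Let $s\ge1$ be odd, let $b\ge16$ be even, and let $1\le L\le b$. Choose a prime $M$ with $2^b<M<2^{b+1}$, and put
$$\omega=e^{2\pi\sqrt{-1}/M},\qquad W=2^{Lsb/4},\qquad\gamma=2^{-L-2s}M^{-2}.$$

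### Description of $F$

Take a complete ternary tree of height $L$. Each leaf $u$ holds $sb$ Boolean variables. They are the binary digits of $s$ numbers $a_{u,t}\in\{0,\dots,2^b-1\}$, indexed by $t\in\mathbb Z_s$.

For an assignment $x$, let $|x|_v$ be the number of ones in the subtree of $v$, and let $|x|$ be the total number of ones. Define
$$\lambda_u(x)=\prod_{v\text{ proper ancestor of }u}(-1)^{|x|_v},\qquad T(x)=\sum_u\lambda_u(x)\,a_{u,\,|x|\bmod s}\ \in\mathbb Z_M,$$
$$\sigma(x)=(-1)^{\binom{|x|}2},\qquad\chi_j(x)=\sigma(x)\,\omega^{jT(x)}\quad(j\in\mathbb Z_M).$$
Note that $\sigma(x)$ depends only on $|x|\bmod4$.

Let $m=2^{4b}$. Take $m^2$ disjoint *copies* $x^{(1)},x^{(2)},\dots$ of these variables, and put
$$F=\mathrm{Re}\prod_i\chi_1(x^{(i)})=\Big(\prod_i\sigma(x^{(i)})\Big)\cos\Big(\frac{2\pi}M\sum_iT(x^{(i)})\Big).$$
Since $M$ is odd, $|F|\ge\sin(\pi/(2M))\ge1/M$ everywhere.

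We show that an OBDD of width $W$ loses a factor $1-\gamma$ in correlation on a single copy. These losses multiply if many copies are read consecutively. The factor $\sigma$ gives a similar loss if many copies are interleaved.

**Lemma 7.1.** *For every ordering of the variables of one copy there are a cut and distinct leaves $u_1,\dots,u_L,u'_1,\dots,u'_L,u^*$ such that*

*a) at least $sb/2$ variables of each $u_i$ precede the cut;*

*b) at least $sb/2$ variables of each $u'_i$, and of $u^*$, follow the cut;*

*c) $u_i$ and $u'_{i'}$ have exactly $\min(i,i')$ common ancestors.*

*Proof.* Give each leaf the position of its $(sb/2)$-th variable as its time. Give each internal node the median of the times of its three children. The time of the root is the time of some leaf $u^*$. Cut immediately after this position.

Let $v_1,\dots,v_L,u^*$ be the path from the root to $u^*$. All its nodes have the same time. Of the two children of $v_i$ off the path, one has a smaller time and one has a larger time. Let $u_i$ and $u'_i$, respectively, be the leaves from which they inherit these times. Then a) and b) hold. The lowest common ancestor of $u_i$ and $u'_{i'}$ is $v_{\min(i,i')}$, which gives c). □

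**Lemma 7.2.** *Let $g$ be computed by an OBDD of width at most $W$ on one copy, whose outputs are complex numbers of modulus at most 1. Then $|\mathbb E\,g\chi_j|\le1-\gamma$ for every $j\ne0$.*

*Proof.* Apply Lemma 7.1. Let $U$ consist of $sb/2$ variables of each $u_i$ that precede the cut. Let $V$ consist of one variable of each $u_i'$ and $2s$ variables of $u^*$, all following the cut. It suffices to prove the bound after fixing all other variables arbitrarily.

Classify the assignments to $U$ by the node reached at the cut, the parity of the number of ones in each $u_i$, and the total number of ones modulo $4s$. As $b\ge16$, the number of classes is at most
$$W\cdot2^L\cdot4s\le2^{Lsb/2-1}=2^{|U|-1}.$$
Form disjoint pairs within each class, leaving at most one assignment per class unpaired. At least half of all assignments are paired.

Consider a pair $\xi,\xi'$. For every assignment $y$ to $V$, the inputs $(\xi,y)$ and $(\xi',y)$ give the same values of $g$, of $\sigma$, of every $\lambda_u$, and of $J=|x|\bmod s$. Therefore
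$$T(\xi,y)-T(\xi',y)=\sum_{i=1}^L\lambda_{u_i}\Delta_{i,J},\tag{4}$$
where $\Delta_{i,t}=a_{u_i,t}(\xi)-a_{u_i,t}(\xi')$ does not depend on $y$. Since $\xi\ne\xi'$ and $M>2^b$, some $\Delta_{i_0,t_0}$ is nonzero modulo $M$.

We claim that (4) is nonzero for some $y$. Flipping the variable chosen from $u'_{i'}$ multiplies $\lambda_{u_i}$ by $(-1)^{\min(i,i')}$. The matrix $(\min(i,i'))$ has determinant 1, as one sees by taking differences of consecutive rows. So it is invertible modulo 2. Hence, with the $2s$ variables from $u^*$ set to zero, we can give $(\lambda_{u_1},\dots,\lambda_{u_L})$ any value in $\{\pm1\}^L$.

Changing only the sign with index $i_0$ changes $\sum_i\lambda_{u_i}\Delta_{i,t_0}$ by $\pm2\Delta_{i_0,t_0}\ne0$. So some choice of signs makes this sum nonzero. Now set an even number of the $2s$ variables from $u^*$ to one. This changes no sign, and since $s$ is odd, we can obtain $J=t_0$. This proves the claim.

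For this $y$, the two values of $\omega^{jT}$ are distinct $M$-th roots of unity, because $M$ is prime. The sum of $g\chi_j$ over the two inputs therefore has modulus at most $2\cos(\pi/M)$. Choosing one such $y$ for each pair covers a fraction at least $2^{-|V|-1}$ of the inputs. Using $|V|=L+2s$ and $1-\cos(\pi/M)\ge2/M^2$, we get
$$|\mathbb E\,g\chi_j|\le1-2^{-|V|-1}(1-\cos(\pi/M))\le1-\gamma.\qquad□$$

**Lemma 7.3.** *Fix all but two variables of one copy, and let $K$ be the $2\times2$ matrix of values of $\chi_j$. Its spectral norm is at most $2(1-\gamma)$.*

*Proof.* The entries have modulus 1. Since $\binom t2+\binom{t+2}2-2\binom{t+1}2=1$, we have
$$\frac{K_{01}K_{10}}{K_{00}K_{11}}=-\omega^a$$
for some integer $a$. Thus $KK^*$ has diagonal entries 2 and off-diagonal entries of modulus $|1-\omega^a|$. As $M$ is odd, $|1-\omega^a|\le2\cos(\pi/(2M))$. It follows that
$$\|K\|/2\le\cos(\pi/(4M))\le1-1/(8M^2)\le1-\gamma.\qquad□$$

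**Lemma 7.4.** *Let $g$ be a $\pm1$-valued function computed by an OBDD of width at most $W$ on all the copies. For every $j\ne0$,*
$$\Big|\mathbb E\,g\prod_i\chi_j(x^{(i)})\Big|\le W(1-\gamma)^m.$$

*Proof.* Associate with each copy the interval from its first variable to its last one. Partially order the $m^2$ intervals by "ends before the other begins". This order has a chain or an antichain of size $m$.

In the case of a chain, fix the variables of all other copies arbitrarily. The remaining OBDD has width at most $W$ and reads $m$ copies one after another. Number them in that order. For a node $v$ at the beginning of copy $i$, let $g_v$ be the function computed from $v$, and put
$$\psi_i(v)=\mathbb E\,g_v\prod_{i'=i}^m\chi_j(x^{(i')}).$$
Let $\psi_{m+1}$ be the output label. Then $\psi_i(v)=\mathbb E_x\,\chi_j(x)\psi_{i+1}(v_x)$, where $v_x$ is the node reached from $v$ by reading the assignment $x$ to copy $i$. Lemma 7.2, after scaling, gives $\max|\psi_i|\le(1-\gamma)\max|\psi_{i+1}|$. So the conditional expectation has modulus at most $(1-\gamma)^m$.

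In the case of an antichain, the $m$ intervals intersect pairwise. Their endpoints are distinct, so a single cut splits all $m$ copies. From each of them choose one variable on each side of the cut, and fix all other variables arbitrarily. View functions of the remaining variables as $2^m\times2^m$ matrices, with rows indexed by the variables before the cut.

Up to a factor of modulus 1, the matrix of $\prod_i\chi_j(x^{(i)})$ is a tensor product of $m$ matrices as in Lemma 7.3. Its norm is at most $2^m(1-\gamma)^m$. The matrix of $g$ is a sum of at most $W$ outer products, one for each node at the cut, of vectors with entries in $[-1,1]$. Each outer product contributes at most
$$4^{-m}\cdot2^{m/2}\cdot2^m(1-\gamma)^m\cdot2^{m/2}=(1-\gamma)^m$$
to the modulus of the conditional expectation.

In both cases, averaging over the fixed variables completes the proof. □

**Proposition 7.5.** *If $b$ is sufficiently large in terms of $s$, every OBDD of width at most $W$ differs from $sgn(F)$ on a fraction at least $1/2-1/M$ of the inputs.*

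*Proof.* Let $\varphi(t)\in\{\pm1\}$ be the sign of $\cos(2\pi t/M)$, and let $\varphi(t)=\sum_jc_j\omega^{jt}$ be its Fourier expansion over $\mathbb Z_M$. Then $|c_j|\le1$. Exactly $2\lfloor M/4\rfloor+1=(M\pm1)/2$ values of $\varphi$ are positive, so $|c_0|=1/M$.

The $\pm1$-valued sign of $F$ is $G=\sum_jc_j\prod_i\chi_j(x^{(i)})$. If $g$ is the $\pm1$-valued output of the OBDD, Lemma 7.4 gives
$$|\mathbb E\,gG|\le1/M+MWe^{-\gamma m}.$$
Here $\gamma m\ge2^{b-2s-2}$, whereas $\ln(M^2W)\le2b+2+sb^2/4$. So for large $b$ the right side is at most $2/M$. The fraction of disagreements is $(1-\mathbb E\,gG)/2$. □

## 8 Bilinear formulas and the proof of Theorem 1.3

A *bilinear formula of dimension $\rho$* is a full binary tree with one leaf for each input variable. A leaf has a vector in $\mathbb R^\rho$ depending on its variable. An internal node applies a real bilinear map to the vectors of its children. The result lies in $\mathbb R^\rho$, except at the root, where it is a real number.

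**Lemma 8.1.** *Let $H(x_1,\dots,x_n)$ be computed by a bilinear formula of dimension $2^\kappa$ with rational coefficients, where $\kappa\ge1$. One can construct in polynomial time a classifier $N$ with $f_N=sgn(H)$ and tree-width at most $3\kappa+2$. It has $O(\kappa n)$ hidden variables, conditional probabilities in $[1/4,3/4]$, and the uniform input distribution. If the tree of the formula has path-width $p$, then $N$ has path-width less than $(p+1)(3\kappa+3)$.*

*Proof.* Write $z_v(i)=t_v(i,x_v)$ at a leaf $v$ with variable $x_v$. At a node $v$ with children $v',v''$ write
$$z_v(i)=\sum_{i',i''}t_v(i,i',i'')\,z_{v'}(i')\,z_{v''}(i''),$$
omitting the index $i$ at the root. Scale each $t_v$ by a power of two so that $|t_v|\le1/2$. This multiplies $H$ by a positive constant.

For each node $v$ other than the root, introduce a hidden index $I_v$ consisting of $\kappa$ bits. These bits and the inputs are independent and uniform. For every node introduce a variable $S_v\in\{\pm1\}$ with
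$$P(S_v=1\mid\text{parents})=\begin{cases}\big(1+t_v(I_v,X_v)\big)/2&\text{at a leaf},\\ \big(1+S_{v'}S_{v''}\,t_v(I_v,I_{v'},I_{v''})\big)/2&\text{otherwise}.\end{cases}$$
The class is $C=(1+S_{root})/2$, and the other $S_v$ are hidden.

Given the inputs and all indices, the signs in disjoint subtrees are independent. By induction, the conditional expectation of $S_{root}$ is the product of all the $t_v$. Averaging this product over the indices gives a positive constant times $H(x)$. Since
$$P_N(x,1)-P_N(x,0)=2^{-n}\,\mathbb E[S_{root}\mid X=x],$$
we have $f_N=sgn(H)$.

The family of $S_v$ has at most $3\kappa+3$ Boolean variables. Each variable occurs in one of these families, or in those of two adjacent nodes. So the families, placed on the tree, form a tree-decomposition. For the same reason, replacing each node by its family in a path-decomposition of the tree gives a path-decomposition of the network. □

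**Lemma 8.2.** *The function $F$ has a bilinear formula of dimension $8s^2$. Its internal coefficients are integers bounded in terms of $s$, and its leaf entries lie in $[-1,1]$. If $L=1$, the path-width of its tree is bounded by an absolute constant.*

*Proof.* Encode a tuple $(w;\theta_0,\dots,\theta_{s-1})\in\mathbb Z_{4s}\times\mathbb Z_M^s$ by the complex array
$$z(w',t)=[w'=w]\,\omega^{\theta_t}\qquad(w'\in\mathbb Z_{4s},\ t\in\mathbb Z_s).$$
It has $8s^2$ real coordinates. Addition of tuples corresponds to the bilinear map
$$z(w,t)=\sum_{w'+w''=w}z'(w',t)\,z''(w'',t).$$
Multiplying all $\theta_t$ by $(-1)^w$ corresponds to conjugating the entries with odd first index. This *sign operation* is linear over the reals.

If a variable $x$ is the digit of weight $2^i$ in $a_{u,t}$, give it the tuple with $w=x$, $\theta_t=2^ix$ and all other entries zero. Add the tuples of the variables of each leaf $u$ one at a time. At each internal node of the ternary tree, add the tuples of the three children and apply the sign operation. The result at the root of a copy has $w=|x|\bmod4s$ and $\theta_t=\sum_u\lambda_ua_{u,t}$. Hence
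$$\chi_1(x)=\sum_{w\in\mathbb Z_{4s}}(-1)^{\binom w2}z(w,w\bmod s)$$
is a linear function of its array.

Multiply these values over the copies, one at a time, and take the real part. Each linear operation can be absorbed into the bilinear map preceding it.

For $L=1$, the tree of a copy consists of three caterpillars joined by two nodes. The trees of the copies are attached along a path. Such a tree has bounded path-width. □

*Proof of Theorem 1.3.* Fix an odd $s$, and let $\kappa=\lceil\log_2(8s^2)\rceil$. Let $b$ be the largest even integer with $2^{10b}\le n$. For large $n$ we have $b\ge(\log_2n)/11$, and $F$ has $2^{8b}3^Lsb\le n$ variables.

The formula of Lemma 8.2 is multilinear in its leaf vectors, and the absolute values of the coefficients in its expansion sum to $2^{O_s(n)}$. As $|F|\ge1/M$, rounding the leaf entries to $O_s(n)$ bits preserves the sign on every input. Apply Lemma 8.1 to the rounded formula. Add isolated uniform inputs to get exactly $n$ of them. These do not help an OBDD, since they can be fixed without increasing its error or width.

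Since $1/M<n^{-1/11}$, Proposition 7.5 shows that error at most $1/2-n^{-1/11}$ requires width greater than $2^{Lsb/4}$.

For a), take $L=b$. The bound is at least $n^{s(\log_2n)/484}$. Choose the largest odd $s$ with $3\kappa+2\le k$. It exists for $k\ge11$, because $s=1$ gives $\kappa=3$, and it satisfies $s=\Omega(2^{k/6})$.

For b), take $L=1$. The bound is at least $n^{s/44}$. The path-width is $O(\kappa)$, so for $k\ge k_0$ we can choose $s=2^{\Omega(k)}$. □

### The position of the class variable

In [7] the class is a parent of all other variables. The size lower bounds hold under this convention as well. Add $C$ to every bag and list the bags from the root down. Order the variables by first appearance, with $C$ first. Since the distribution factors over the bags, each variable depends on its predecessors only through those in its first bag. Taking these as its parents gives a network with the same distribution and the same width bounds, although with different tables.

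### Multiplicative error

Given positive integers $a_1,\dots,a_n,t$, let $H(x)=-(\prod_ia_i^{x_i}-t)^2$. Multiplying the vectors $(1,a_i^{x_i},a_i^{2x_i},0)$ coordinatewise, one at a time, gives a bilinear formula for $H$ on a caterpillar. By Lemma 8.1 we obtain a classifier of bounded path-width that accepts exactly the solutions of this instance of Subset Product, an NP-complete problem [14].

An OBDD with error at most $\frac12P_{N,X}(f_N=1)$ accepts some input if and only if a solution exists. Hence, unless P = NP, the additive error in Theorem 1.1 cannot be replaced by multiplicative error.
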